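# The Planar Multi-Facility Weber Location Problem Is Complete for Succinct Convex Quadratically Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-facility Weber problem is convex, and its minimum cost can be approximated to any number of bits in polynomial time. This paper asks whether the optimal *positions* can be approximated too. For the $q$-th-powered $\ell_p$ cost with $1\le q\le p\le2$, they can if $q>1$, if $p=1$, or if there is one facility. In the remaining case $q=1<p$, we show that locating one facility to within a constant fraction of the diameter of the data is as hard as exactly solving convex quadratically constrained programs whose coefficients are given by arithmetic circuits. This holds in the plane, with unit weights, a bounded number of data points and a unique minimizer. For the Euclidean norm, and for $p=4/3,8/7,\dots$, the two problems are polynomial-time equivalent. A polynomial-time location algorithm would therefore also solve PosSLP, exact convex quadratic feasibility and mean-payoff games in polynomial time.

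## 1 Introduction

Consider a multigraph whose vertices are $m$ data points with fixed positions in $\mathbb R^d$ and $n$ facilities with free positions. Assume that every component contains a data point. The multi-facility $q$-th-powered $\ell_p$-norm Weber problem is to minimize

$$C_{p,q}(y):=\sum_{uv\in E}w_{uv}\|y_u-y_v\|_p^q,\qquad w_{uv}>0. \tag{1}$$

The Euclidean case goes back to Miehle (1958). For $n=1$ and $1\le q\le p<2$, Lai et al. (2025) describe the subgradients at singular points, build a descent method from them, and observe linear convergence in experiments. They propose the multi-facility problem as the next target. This paper determines what any such extension has to overcome.

### 1.1 The Singularity Problem with Several Facilities

If $q=1$, the cost is nondifferentiable whenever adjacent vertices coincide. With one facility and $p>1$, optimality at such a point is a single inequality. With several facilities, a whole subgraph can collapse to a point, and optimality becomes a system of coupled norm constraints. We show that a nearly collapsed subgraph can solve an arbitrary convex quadratically constrained program.

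### 1.2 From Cost to Location

A descent method controls the cost, but the purpose of a location model is to find the positions. The two tasks can differ in complexity only if extremely small changes of cost move a facility far. There are three obstacles to building such instances.

1. The data have few bits, so the network must generate the small numbers itself.
2. Every edge pulls on both of its ends, so later stages of a computation disturb earlier ones.
3. The model has no constraints and no linear maps. It has only distances between points.

**The contributions are as follows.**

1. For $q=1$ and every $1<p<\infty$, coarse location in the plane is as hard as succinct convex quadratically constrained programming (Theorem 10).
2. For $p=2$ and infinitely many $p<2$, the converse reduction holds in all dimensions (Theorem 11).
3. All other cases with $1\le q\le p\le2$ can be located in polynomial time (Theorem 3). This part uses standard tools.
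4. Unconditionally, the cost gap and a subgradient can both be doubly exponentially small while a facility is far from its optimal position (Corollary 13).

## 2 Related Works

### 2.1 Algorithms for the Weber Problem

Vardi and Zhang (2000) and Lai et al. (2024, 2025) treat the singularities of the single-facility Weiszfeld iteration. Plastria (1992) gives optimality conditions for coinciding facilities. Polynomial-time approximation of the cost is due to Chandrasekaran and Tamir (1990) for one facility and to Xue and Ye (1997, 2000) for sums of norms. Cohen et al. (2016) reach nearly linear time for the geometric median. Bajaj (1988) shows that the geometric median need not be expressible by radicals, which does not obstruct approximation. I know of no published hardness result for approximating a minimizer of (1) in polynomial time.

### 2.2 Hardness of Numerical Problems

PosSLP asks whether the integer computed by an arithmetic circuit is positive. Allender et al. (2009) show that it captures polynomial time with exact unit-cost arithmetic. To my knowledge, it is not known to lie in NP.

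Two earlier results are closest to this paper. Tarasov and Vyalyi (2008) reduce PosSLP to exact semidefinite feasibility. Etessami and Yannakakis (2010) reduce it to approximating the coordinates of a Nash equilibrium, and I take from them the distinction between almost solving a problem and being near a solution. The problem here is an unconstrained convex sum of planar distances, and it encodes an entire convex program as well as a circuit.

Simulating multiplication by the quadratic Taylor term of a function on a tiny range is also a known idea; see Miltzow and Schmiermann (2021). Průša and Werner (2013) and Ding, Kyng and Zhang (2022) encode linear programs in graph problems, which compares problems inside P. The encoding of games by linear programs with huge coefficients is due to Schewe (2009).

## 3 Encoding a Convex Program in a Planar Weber Problem

The reduction has four steps.

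1. Rewrite the program as an unconstrained penalty problem.
2. Build a nonsingular network that produces its coefficients as tiny displacements.
3. Let these displacements act on a cluster of facilities that solves the penalty problem.
4. Convert the response of the cluster into a jump of one facility.

Throughout, $|\cdot|$ is the Euclidean norm, $g_+=\max(g,0)$ and $g_-=\max(-g,0)$. Constants may depend on $p$.

### 3.1 The Two Problems

**Definition 1 (Location).** In $\mathrm{LOC}_{p,q}$, the input is an instance of (1) with rational data and a rational $\varepsilon>0$, all in binary. The output is a configuration within distance $\varepsilon$ of some minimizer.

A *circuit* is a straight-line program that starts from $1$ and uses $+,-,\times$. A *succinct number* is a quotient of two integers given by circuits, with positive denominator. For example, $2^{-2^b}$ has size polynomial in $b$.

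**Definition 2 (SQCP).** The input consists of an affine function $\ell$ and functions

$$f_j(X)=|A_jX|^2+b_j^\top X+c_j,\qquad j=0,\dots,J_0,$$

all with succinct coefficients. It is promised that $A_0$ has full column rank and that $\{X: f_j(X)\le0\text{ for all }j\ge1\}$ is nonempty. Let $X^*$ minimize $f_0$ on this set. The question is whether $\ell(X^*)>0$.

**Theorem 3 (Tractable Cases).** *Fix rational $1\le q\le p\le2$. Then $\mathrm{LOC}_{p,q}$ is solvable in polynomial time if $p=1$, if $q>1$, or if $n=1$.*

All proofs are in Supplementary B.

### 3.2 Normal Forms

The first lemma is a standard consequence of quantifier elimination. It turns limit arguments into polynomial-time reductions.

**Lemma 4 (Effective Limits).** *Let $\Phi(\mu)$ be a first-order formula over the reals of size $L$, with succinct coefficients, bounded degree and a bounded number of quantifier blocks. If $\Phi(\mu)$ holds for all sufficiently small $\mu>0$, then it holds for $0<\mu\le2^{-2^{\pi(L)}}$. Here $\pi$ is a polynomial depending only on the two bounds.*

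**Lemma 5 (Penalty Form).** *From an SQCP instance one can compute, in polynomial time, a polynomially bounded integer $b$ and functions*

$$g_j(X)=\sum_{i\in I_j}(X_i-c_{ij})^2-r_j^2,\qquad r_j^2=\sum_l r_{jl}^2,\qquad j=1,\dots,J,$$

*with succinct $c_{ij},r_{jl}$ and nonempty sets $I_j$ covering all variables, such that the following holds.*

*Put $B=2^{2^b}$ and $\chi_j=2|I_j|$ for $j\ge2$. Put $\chi_1=2|I_1|+\frac52$ for a yes-instance and $\chi_1=2|I_1|+4$ for a no-instance. Then $\sum_j(g_j)_+^2/\chi_j$ has a minimizer $X^\circ$, and all $|c_{ij}|,|r_{jl}|,|X_i^\circ|$ are at most $B$. The numbers*

$$\lambda_j:=g_j(X^\circ)_+/\chi_j$$

*satisfy $\lambda_1\ge1/B$ for a yes-instance and $\lambda_1=0$ for a no-instance.*

The weights $\chi_j$ are used only in the analysis. Any larger $b$ also works.

**Lemma 6 (Squaring Form).** *Given succinct $\beta_1,\dots,\beta_s$, one can compute in polynomial time integer $W\times W$ matrices $T^{(0)},\dots,T^{(D-1)}$, with absolute row sums at most $8$, such that the iteration*

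$$\bar u^0=(1,0,\dots,0),\qquad \bar u_i^{l+1}=\sum_jT^{(l)}_{ij}(\bar u_j^l)^2$$

*ends at $\bar u^D=\nu(\beta_1,\dots,\beta_s,0,\dots,0)$ for some $\nu\ge1$.*

### 3.3 The Instance

Fix $q=1$ and $1<p<\infty$, and put $\kappa=p-1$. After the substitution $(a,b)\mapsto(a+b,a-b)$, the planar $\ell_p$ norm is a constant multiple of

$$N(a,b)=\Big(\tfrac12|a+b|^p+\tfrac12|a-b|^p\Big)^{1/p}.$$

The dual norm $N^*$ has the same formula with exponent $p/(p-1)$. Both are invariant under sign changes and under exchange of the coordinates. They are analytic near $(1,0)$, where

$$
\begin{aligned}
N(1,\tau)&=1+\tfrac\kappa2\tau^2+O(\tau^4),\qquad N^*(1,\tau)=1+\tfrac1{2\kappa}\tau^2+O(\tau^4),\\
\nabla N(1,\tau)&=\big(1-\tfrac\kappa2\tau^2+O(\tau^4),\ \kappa\tau+O(\tau^3)\big).
\end{aligned}\tag{2}
$$

Thus a sideways displacement $\tau$ changes the force along an edge by about $\kappa\tau^2/2$. This is how the network squares numbers.

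Each vertex has a *base point*. Suppose that the base points of $u_1,\dots,u_l$ lie in this order on a line with axis-parallel unit direction $e$, with coincidences allowed. The *string* $[u_1,\dots,u_l;e]$ is the unit-weight path that starts at the data point $\mathrm{base}(u_1)-e$, visits $u_1,\dots,u_l$, and ends at the data point $\mathrm{base}(u_l)+e$. Edges between two data points are dropped.

The parameters $\theta,W,\Lambda,K$ and the matrices $T_0,\dots,T_K$ used below are fixed in Supplementary A.

**The network.** Let $e_K=(0,1)$, and for every $k$ let $e_{k+1}$ be $e_k$ rotated counterclockwise by $90^\circ$. Define points by

$$M_K=(0,0),\qquad M_k=P_k+e_{k+1},\qquad P_{k+1}=M_k+e_k.$$

They repeat with period $4$. In particular, $P_K=(1,0)$ and $P_{K+1}=(0,1)$.

For $i,j\le W$, there are *registers* $R_{k,i}$ based at $P_k$ for $0\le k\le K+1$, and *squarers* $S_{k,ij}$ based at $M_k$ for $0\le k\le K$. The registers of layer $0$ are data points: $R_{0,1}$ is at $P_0+\Lambda^{-102}e_0$ and the others are at $P_0$. All other registers and all squarers are facilities. Add the following paths:

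- the read strings $[R_{k,j},S_{k,ij};e_{k+1}]$;
- the write strings $[S_{k,ij},R_{k+1,i};e_k]$;
- the anchor strings $[R_{k,i};e_k]$ for $k\ge1$;
- for each squarer, with $T=(T_k)_{ij}$, a tuning string from the data point $M_k-\frac{e_{k+1}}{9+T}$ through $S_{k,ij}$ to the data point $M_k+\frac{e_{k+1}}{12}$, with both weights equal to $\frac1{21+T}$.

**The cluster.** Let $O$ be the data point at the origin. Add facilities $H_j$, and $Q_{ij},Q'_{ij}$ for $i\in I_j$, all based at the origin. For each $i$, order the indices $j$ with $i\in I_j$ cyclically, and write $j^+$ for the successor. There are two sets of directed *links*:

$$E_h:\quad e^+_{ij}=Q_{ij}\to Q'_{ij},\quad e^-_{ij}=Q_{ij^+}\to Q'_{ij};\qquad\quad E_v:\quad O\to Q_{ij},\quad H_j\to Q'_{ij}.$$

For each link $u\to v$, add the string $[u,v;(1,0)]$ if it is in $E_h$, and $[u,v;(0,1)]$ if it is in $E_v$. Write $h_u=(\xi_u,\eta_u)$ for cluster positions, and $\Delta_e$ for the value at the head of $e$ minus the value at its tail. Define numbers $\beta(u)$ by

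$$L(\eta):=\sum_{j}\sum_{i\in I_j}c_{ij}\big(\Delta_{e^+_{ij}}\eta-\Delta_{e^-_{ij}}\eta\big)+\theta\sum_{e\in E_v}\Delta_e\eta=-\sum_u\beta(u)\eta_u. \tag{3}$$

Each register $R_{K,i}$ has a *target* $\beta_i$, a *receiver* $u_i$, and an output string $[R_{K,i},u_i;e_{K+1}]$. They are assigned as follows.

- The first two targets are $\beta_1=1$ and $\beta_2=1/B$, with receiver $O$.
- Each cluster facility $u$ receives one register with target $\beta(u)$.
- For each $l$, the facility $H_j$ receives two more registers, with targets $r_{jl}$ and $-r_{jl}$.
- The remaining registers have target $0$ and receiver $O$.

**The switch.** Add a facility $z$ based at $(0,\frac12)$ and the string $[H_1,z,R_{K+1,1};(0,1)]$. Join $z$ by edges of weight $2$ to the data points $x_{\rm no}=(0,\frac13)$ and $x_{\rm yes}=(0,\frac23)$.

### 3.4 Characterization of the Minimum

Write the positions of $R_{k,i}$ and $S_{k,ij}$ as

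$$P_k+s_{k,i}e_k+s'_{k,i}e_{k+1}\qquad\text{and}\qquad M_k+a_{k,ij}e_k+b_{k,ij}e_{k+1}.$$

*Block $k$* is the vector of the free coordinates among $s_{k,i},a_{k,ij},s'_{k-1,i},b_{k-1,ij}$. For every integer $k$, put

$$t_k=\Lambda^{-2^k},\qquad\rho_k=t_k^{100}/\Lambda,\qquad\text{so that }\rho_{k+1}=\Lambda\rho_k^2 .$$

Let $z_0$ be $x_{\rm yes}$ for a yes-instance and $x_{\rm no}$ for a no-instance. Let $\hat y$ minimize the cost over the compact convex set

$$z=z_0,\qquad|\text{block }k|\le\rho_k\ \text{ for all }k,\qquad|h|\le\rho_K^{3/2}. \tag{4}$$

**Lemma 7 (The Network Computes).** *At $\hat y$, all block constraints are strict. There is $0<\delta\le2\rho_K$ such that*

$$|s_{K,i}-\delta\beta_i|\le\theta^2\delta\ \text{ for all }i,\qquad\tfrac12B^{-3}\delta^2\le s_{K+1,1}\le2B^{-2}\delta^2 .$$

**Lemma 8 (The Cluster Optimizes).** *At $\hat y$, the constraint on $h$ is strict, and $|\xi_{H_1}-\delta^2\lambda_1|\le B^{-5}\delta^2$.*

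**Lemma 9 (The Switch Holds).** *The configuration $\hat y$ is the unique unconstrained minimizer.*

### 3.5 Hardness and Completeness Theorems

**Theorem 10 (Hardness).** *Fix a real $1<p<\infty$. In deterministic polynomial time, an SQCP instance can be mapped to an instance of (1) with $d=2$ and $q=1$, a facility $z$, and data points $x_{\rm yes},x_{\rm no}$, such that:*

1. *All weights are $1$. The number of data points is bounded by an absolute constant, and their coordinates are polynomially bounded integers.*
2. *The distance between $x_{\rm yes}$ and $x_{\rm no}$ is at least an absolute positive constant times the diameter of the data.*
3. *The minimizer is unique. It places $z$ exactly at $x_{\rm yes}$ for a yes-instance and exactly at $x_{\rm no}$ for a no-instance.*

**Theorem 11 (Completeness).** *Fix $p=2^k/(2^k-1)$ with an integer $k\ge1$; the case $k=1$ is Euclidean. The following are equivalent under polynomial-time Turing reductions:*

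1. *SQCP;*
2. *$\mathrm{LOC}_{p,1}$, with the dimension as part of the input;*
3. *locating the facilities of a planar instance, each to within a sufficiently small fixed fraction of the diameter of the data.*

## 4 Consequences

**Corollary 12.** *Suppose that, for some $1<p<\infty$, the planar problem $\mathrm{LOC}_{p,1}$ is solvable in polynomial time. Then so are PosSLP, exact feasibility of systems of rational convex quadratic inequalities, feasibility of linear programs with succinct coefficients, and mean-payoff games.*

A quasipolynomial algorithm for mean-payoff games has been announced (OpenAI 2026). I know of no polynomial-time algorithm for any of these four problems.

The next statement needs no complexity assumption.

**Corollary 13.** *Fix $q=1$ and $1<p<\infty$. There are planar instances with $n\to\infty$ facilities, a fixed set of data points, unit weights and a unique minimizer, with the following property. Some configuration has cost gap at most $2^{-2^{\Omega(n)}}$ and a subgradient of norm at most $2^{-2^{\Omega(n)}}$, yet one of its facilities is at distance $\Omega(1)$ from its optimal position.*

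In particular, a guarantee that the cost gap halves in every step says nothing about the positions on these instances until $2^{\Omega(n)}$ steps have passed.

## 5 Conclusions and Future Works

In the range $1\le q\le p\le2$, high accuracy in the cost suffices for polynomial-time location when $q>1$, when $p=1$, or when there is one facility. For several facilities and $q=1<p$, even deciding which of two data points holds a given facility is as hard as SQCP. A multi-facility de-singularity method may still reduce the cost quickly. A polynomial-time guarantee on its positions would solve all the problems in Corollary 12.

Three questions remain open here. The first is whether the converse reduction holds for every rational $p$. The second is whether hardness persists when the graph, and not just the ambient space, is planar. The third is whether SQCP reduces to PosSLP.

## References

- Allender, E.; Bürgisser, P.; Kjeldgaard-Pedersen, J.; Miltersen, P. B. 2009. On the complexity of numerical analysis. *SIAM J. Comput.* 38.
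- Atserias, A.; Maneva, E. 2011. Mean-payoff games and propositional proofs. *Inf. Comput.* 209.
- Bajaj, C. 1988. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3.
- Basu, S.; Pollack, R.; Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Chandrasekaran, R.; Tamir, A. 1990. Algebraic optimization: the Fermat–Weber location problem. *Math. Program.* 46.
- Cohen, M. B.; Lee, Y. T.; Miller, G.; Pachocki, J.; Sidford, A. 2016. Geometric median in nearly linear time. *STOC*.
- Ding, M.; Kyng, R.; Zhang, P. 2022. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587.
- Etessami, K.; Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39.
- Grötschel, M.; Lovász, L.; Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
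- Lai, Z.-R.; Wu, X.; Fang, L.; Chen, Z. 2024. A de-singularity subgradient approach for the extended Weber location problem. *IJCAI*.
- Lai, Z.-R.; Wu, X.; Fang, L.; Chen, Z.; Li, C. 2025. De-singularity subgradient for the $q$-th-powered $\ell_p$-norm Weber location problem. *AAAI*; arXiv:2412.15546.
- Miehle, W. 1958. Link-length minimization in networks. *Oper. Res.* 6.
- Miltzow, T.; Schmiermann, R. 2021. On classifying continuous constraint satisfaction problems. *FOCS*.
- OpenAI. 2026. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math.
- Plastria, F. 1992. When facilities coincide: exact optimality conditions in multifacility location. *J. Math. Anal. Appl.* 169.
- Průša, D.; Werner, T. 2013. Universality of the local marginal polytope. *CVPR*.
- Schewe, S. 2009. From parity and payoff games to linear programming. *MFCS*.
- Tarasov, S.; Vyalyi, M. 2008. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156.
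- Vardi, Y.; Zhang, C.-H. 2000. The multivariate $L_1$-median and associated data depth. *PNAS* 97.
- Xue, G.; Ye, Y. 1997. An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM J. Optim.* 7.
- Xue, G.; Ye, Y. 2000. An efficient algorithm for minimizing a sum of $p$-norms. *SIAM J. Optim.* 10.

# Supplementary Material

## A Reduction Algorithm

Let $c$ be a sufficiently large absolute integer. Let $b_0,\Lambda_0$ be sufficiently large integers depending only on $p$.

1. Apply Lemma 5. Increase $b$ so that it exceeds $b_0$ and the size of the description of the $g_j$. Put $B=2^{2^b}$ and $\theta=B^{-c}$.
2. Form the cluster and its targets. Apply Lemma 6 to the targets to get $W$, $D$ and the $T^{(l)}$. Since $W$ is polynomial in $b$, we have $300W\le B$.
3. Put $\Lambda=\Lambda_0W^c$. Choose a polynomially bounded $K_0\ge D$ with $t_{K_0}\le\theta^2$. Put $K=K_0+D$.
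4. For $k<K_0$, the only nonzero entry of $T_k$ is $(T_k)_{11}=1$. Put $T_{K_0+l}=T^{(l)}$ for $l<D$. The only nonzero entry of $T_K$ is $(T_K)_{12}=1$.
5. Output the instance of Section 3.3.

Note that $\rho_K\le\theta^{200}$. The proofs remain valid for every larger $K_0$.

## B Proofs

### B.1 Proof of Theorem 3

For $p=1$ the problem is a linear program. Let $p>1$. Clipping coordinates shows that all minimizers lie in the bounding box of the data.

Let $v$ have no zero coordinate, and put $\Gamma(u)=\sum_t|v_t|^{p-2}u_t^2$. Differentiating twice gives

$$
\begin{aligned}
u^\top\nabla^2\|v\|_p^q\,u&=q\|v\|_p^{q-p}\Big[(q-1)\Gamma(u)+(p-q)\min_{\alpha\in\mathbb R}\Gamma(u-\alpha v)\Big]\\
&\ge q\|v\|_p^{q-2}\Big[(q-1)|u|^2+(p-q)\operatorname{dist}(u,\mathbb Rv)^2\Big].
\end{aligned}
$$

If $q>1$, sum the first term over the edges. Every facility is connected to a data point, so $\nabla^2C_{p,q}\succeq\mu I$ almost everywhere in the box, with $\mu\ge2^{-\mathrm{poly}}$.

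If $q=n=1$ and the data adjacent to the facility are collinear, a weighted median is optimal. Otherwise every line is at distance at least $2^{-\mathrm{poly}}$ from one of these data points $x_i$. Since

$$\operatorname{dist}(u,\mathbb R(y-x_i))=|u|\,\frac{\operatorname{dist}(x_i,y+\mathbb Ru)}{|y-x_i|},$$

the second term gives the same Hessian bound.

A convex function with this bound almost everywhere is $\mu$-strongly convex. The ellipsoid method (Grötschel, Lovász and Schrijver 1988) finds a point of the box with cost gap at most $\mu\varepsilon^2/2$ in polynomial time. That point is within $\varepsilon$ of the minimizer. ∎

### B.2 Proof of Lemma 4

After clearing denominators, the coefficients have bit length $\tau\le2^{\mathrm{poly}(L)}$. We use Theorem 14.16 of Basu, Pollack and Roy (2006): a formula with one free variable, degree $\Delta$, and quantifier blocks of sizes $k_1,\dots,k_\omega$ has a quantifier-free equivalent whose coefficients have bit length $\tau\Delta^{O(k_1)\cdots O(k_\omega)}$.

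Here this length is $2^{\mathrm{poly}(L)}$. By Cauchy's root bound, no nonzero polynomial of the equivalent formula has a root in $(0,2^{-2^{\pi(L)}}]$. So $\Phi$ has constant truth value on that interval. ∎

### B.3 Proof of Lemma 5

We choose a constant number of small parameters, one after another. Each required property is a formula of the kind in Lemma 4, with positive parts expressed by auxiliary variables. The threshold depends only on the size of the formula. So each parameter can be chosen succinctly without knowing the answer. The sets $I_j$ below, and hence the $\chi_j$, do not depend on the parameters.

Subtract a small positive number from $\ell$, so that $\ell(X^*)\ne0$ and the answer is unchanged. Call the sign of $\ell(X^*)$ *correct*. Add a large constant to $f_0$, so that $f_0\ge0$.

*Step 1: penalties.* Put $u_1=\mu_1^4\ell$, $u_2=\mu_1^2f_0$, and $u_{j+2}=f_j$ for $j\ge1$. Let $\Pi_1=\sum_j(u_j)_+^2/\chi_j$. Then

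$$\mu_1^{-4}\Pi_1=\frac{f_0^2}{\chi_2}+\mu_1^{-4}\sum_{j\ge1}\frac{(f_j)_+^2}{\chi_{j+2}}+\mu_1^4\frac{\ell_+^2}{\chi_1}.$$

Compare with the value at $X^*$. As $\mu_1\to0$, the minimizers stay bounded, and each limit point is feasible with $f_0\le f_0(X^*)$. So they converge to $X^*$. Fix $\mu_1$ such that $u_1$ is nonzero and has the correct sign at every minimizer.

*Step 2: completing squares.* Write $u_j=|A'_jX|^2+\ell_j(X)$ with $\ell_j$ affine. Replace $u_j$ by $u_j+\mu_2^2\ell_j^2$, and call the resulting sum $\Pi_2$. We have $\Pi_2\ge\Pi_1$, the function $\Pi_1$ is coercive, and $\Pi_2\to\Pi_1$ locally uniformly as $\mu_2\to0$. So for small $\mu_2$, the first function still has the correct sign at every minimizer.

Introduce variables $v_j=A'_jX$ and $v'_j=\mu_2(\ell_j(X)-\ell_j(0))$. The new functions become

$$g_j=|v_j|^2+\Big(v'_j+\mu_2\ell_j(0)+\frac1{2\mu_2}\Big)^2-\Big(\frac1{2\mu_2}\Big)^2,$$

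which have the required form.

*Step 3: the linear equations.* Let $Y$ collect all variables. The definitions of $v_j,v'_j$ are homogeneous equations $a_l^\top Y=0$. Choose a succinct $R$ that bounds $|Y|$ at the minimizers from Step 2. For each equation, add the two functions

$$\Big|Y\pm\frac{a_l}{\mu_3}\Big|^2-\Big|\frac{a_l}{\mu_3}\Big|^2-R^2=|Y|^2-R^2\pm\frac2{\mu_3}a_l^\top Y,$$

and then drop the equations. These functions also have the required form, and they are nonpositive at the old minimizers. So the new minimum is at most $\min\Pi_2$.

At the new minimizers, $|Y|^2+2|a_l^\top Y|/\mu_3$ is therefore bounded independently of $\mu_3$. As $\mu_3\to0$, every limit point satisfies the equations and minimizes $\Pi_2$. Fix $\mu_3$ such that $g_1$ is nonzero and has the correct sign at every minimizer.

The set of minimizers is nonempty and compact. A last application of Lemma 4 gives $B$. ∎

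### B.4 Proof of Lemma 6

Take one circuit $v_0=1,v_1,v_2,\dots$ that computes all $\beta_i$ multiplied by a common positive integer denominator. We maintain the following invariant: after $l$ steps, the vector lists all numbers $\nu_l(v_a\pm v_b)$ with $a,b\le l$, padded by zeros. It holds initially with $\nu_0=\frac12$.

Put $\nu_{l+1}=4\nu_l^2\ge1$. The identity $(v_a+v_b)^2-(v_a-v_b)^2=4v_av_b$ expresses $\nu_{l+1}v_av_b$ as a difference of two squared entries. Taking $b=0$ does the same for $\nu_{l+1}v_a$. So $\nu_{l+1}v_{l+1}$ is a signed sum of at most four squared entries, and each entry of the next list is a signed sum of at most eight. A final step extracts the output gates in the same way. ∎

### B.5 Proof of Lemma 7

In this proof, $O_W$ hides factors polynomial in $W$ that are independent of $\Lambda$ and $K$. The choice of $\Lambda$ makes it larger than all of them. We treat $z$ as a data point at $z_0$.

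*Step 1: edge forces.* Assign an *order* to the edges at network facilities.

- Read and tuning strings of layer $k$ have order $k$.
- Write and anchor strings of layer $k$ have order $k+1$.
- Output strings have order $K$.
- The two switch edges at $R_{K+1,1}$ have order $K+1$.

A coordinate in block $k$ is transverse on edges of order $k$, is longitudinal on edges of order $k\pm1$, and occurs nowhere else.

Consider an edge of order $k$ with base length $l_0\in[\frac1{17},1]$. On the set (4), its length is $N(l_0+\alpha,\tau)$ with $|\alpha|\le2\rho_{k-1}$ and $|\tau|\le2\rho_k$. By (2) and homogeneity,

$$\partial_\tau N=\frac{\kappa\tau}{l_0}\big(1+O(\rho_{k-1})\big),\qquad\partial_\alpha N=1-\frac{\kappa\tau^2}{2l_0^2}\big(1+O(\rho_{k-1})\big). \tag{5}$$

At each facility, the constant terms $1$ from the two edges of a string cancel.

*Step 2: the constraints are strict.* Freeze everything except block $k$ at its value in $\hat y$. Each coordinate of the block is transverse on a unit-weight edge of base length $1$ to a data point. Hence the cost is $\frac\kappa2$-strongly convex on the ball of radius $\rho_k$.

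Consider its gradient at the center of the ball. By (5), the longitudinal terms contribute $O_W(\rho_{k-1}^2)=O_W(\rho_k/\Lambda)$. The transverse terms vanish, with two exceptions. For $k=0$ there is the displacement $\Lambda^{-102}=\rho_0/\Lambda$ of $R_{0,1}$. For $k=K$ there are the cluster displacements, of size at most $\rho_K^{3/2}\le\rho_K/\Lambda$. So the minimizing block has norm $O_W(\rho_k/\Lambda)<\rho_k$.

*Step 3: the recursion.* All partial derivatives in the blocks therefore vanish at $\hat y$. In an equation for block $k$, discard the error terms of (5), the quadratic terms from edges of order $k+1$, and, for $k=K$, the cluster displacements. The discarded terms total

$$O_W\big(\rho_k\rho_{k-1}+\rho_{k-1}^2\rho_{k-2}+\rho_{k+1}^2+\rho_k^{3/2}\big)=O_W(t_k^{125}).$$

Abbreviate $a=a_{k,ij}$ and $T=(T_k)_{ij}$. The tuning string satisfies

$$\frac{(9+T)+12}{21+T}=1,\qquad\frac{(9+T)^2-12^2}{21+T}=T-3.$$

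So the two equations at a squarer, divided by $\kappa$, are

$$3a-s_{k,j}=O_W(t_k^{125}),$$

$$2b_{k,ij}-s_{k+1,i}=\tfrac12\big[(a-s_{k,j})^2-a^2+(T-3)a^2\big]+O_W(t_{k+1}^{125}).$$

Substitute the first into the second. Since $\rho_kt_k^{125}\le t_{k+1}^{112}$,

$$2b_{k,ij}-s_{k+1,i}=\tfrac T{18}s_{k,j}^2+O_W(t_{k+1}^{112}).$$

The equation for $s=s_{k+1,i}$ is

$$\sum_j(2s-b_{k,ij})+\phi s=O_W(t_{k+1}^{125}).$$

Each read string at this register contributes $2-\frac13$ to $\phi$. An output string contributes $2$, and the switch contributes at most $4$. So $0\le\phi\le\frac53W+4$, and $\phi$ does not depend on $i$ when $k+1\le K$. Eliminating the $b_{k,ij}$ gives

$$\Big|s_{k+1,i}-\gamma_{k+1}\sum_j(T_k)_{ij}s_{k,j}^2\Big|\le t_{k+1}^{110},\qquad\gamma_{k+1}=\frac1{54W+36\phi}. \tag{6}$$

For $k=K$ we use this only with $i=1$. Note that $\max(2/\Lambda,1/B)\le\gamma_{k+1}\le1$.

*Step 4: error propagation.* We have $s_{0,1}=\Lambda t_0^{103}$. By (6) and induction, $s_{k,1}\ge\Lambda t_k^{103}$ for $k\le K_0$. The other $s_{K_0,i}$ are at most $t_{K_0}^{110}$ in absolute value. Define

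$$\omega_0=s_{K_0,1},\qquad\omega_{l+1}=\gamma_{K_0+l+1}\omega_l^2,\qquad u_i^l=s_{K_0+l,i}/\omega_l.$$

Then $\omega_l\ge\Lambda t_{K_0+l}^{103}$. So $u^l$ follows the iteration of Lemma 6 with an error of at most $t_{K_0}^7$ initially and at each step.

Let $\varepsilon_l=\|u^l-\bar u^l\|_\infty$. Since $\|\bar u^l\|_\infty\le8^{2^l-1}$, we have

$$\varepsilon_{l+1}\le3\cdot8^{2^l}\varepsilon_l+t_{K_0}^7\qquad\text{whenever }\varepsilon_l\le1.$$

Induction gives $\varepsilon_l\le32^{2^l}t_{K_0}^7\le t_{K_0}^6\le\theta^2$, using $l\le D\le K_0$ and $\Lambda\ge32$.

Put $\delta=\nu\omega_D\ge t_K^{103}$. Then $|s_{K,i}-\delta\beta_i|\le\theta^2\delta$. Since $\beta_1=1$, we get $\delta\le2\rho_K$. Finally, (6) gives

$$|s_{K+1,1}-\gamma_{K+1}s_{K,2}^2|\le t_K^{220}\le\theta^2\delta^2.$$

With $\beta_2=1/B$, this proves the bounds on $s_{K+1,1}$. ∎

### B.6 Proof of Lemma 8

In this proof, $O_*$ hides a fixed power of $B$ whose exponent does not depend on $c$. Thus $O_*(\theta)$ can be made smaller than any prescribed fixed power of $1/B$. Recall that $\delta\le2\rho_K\le2\theta^{200}$.

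Freeze the network and $z$ at $\hat y$. Let $\mathcal E(h)$ be the cost minus its value at $h=0$.

*Step 1: expansion of the cost.* By (2) and Lemma 7, an output string with target $\beta$ has, at its receiver and at $h=0$, the gradient

$$\kappa\Big(\tfrac12\delta^2\big(\beta^2+O_*(\theta^2)\big),\ -\delta\big(\beta+O_*(\theta^2)\big)\Big).$$

The targets $\pm r_{jl}$ cancel in the vertical component and contribute $\kappa\delta^2r_j^2$ to the horizontal component at $H_j$. For $u=H_j$ and $u=Q'_{ij}$, we have $\beta(u)=O_*(\theta)$.

The links connect every cluster facility to $O$. So the vertical errors can be written as $\kappa\delta\sum_e\epsilon_e\Delta_e\eta$, with constants $\epsilon_e=O_*(\theta^2)$.

Every edge at the cluster other than a link is smooth. Its Hessian is within $O(\rho_K)$ of its value at the base configuration. That value is $\kappa$ divided by the base length in the transverse direction, and zero otherwise. Therefore

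$$\mathcal E(h)=\Psi(h)+\frac\kappa2\sum_u\big(\chi(u)\xi_u^2+\chi'(u)\eta_u^2\big)+O_*(\theta)\big(\delta^4+|h|^2\big), \tag{7}$$

where

$$
\begin{aligned}
\Psi(h)={}&\sum_{e\in E_h}\big[N(\Delta_eh)-\Delta_e\xi\big]+\sum_{e\in E_v}\big[N(\Delta_eh)-\Delta_e\eta\big]\\
&+\kappa\delta\Big[L(\eta)+\sum_e\epsilon_e\Delta_e\eta\Big]+\kappa\delta^2\Big[\sum_jr_j^2\xi_{H_j}+\tfrac12\sum_{i,j}\beta(Q_{ij})^2\xi_{Q_{ij}}\Big].
\end{aligned}
$$

Every cluster facility lies on both a horizontal and a vertical string, so $1\le\chi(u),\chi'(u)\le O_*(1)$. The string of a link in $E_v$ adds $1$ to $\chi$ at each of its facilities. The switch adds $1+\frac32$ at $H_1$ if $z_0=x_{\rm yes}$, and $1+3$ otherwise. Hence

$$\chi(H_j)+\sum_{i\in I_j}\chi(Q'_{ij})=\chi_j. \tag{8}$$

Put $d_{ij}=X_i^\circ-c_{ij}$. For each $i$,

$$\sum_{j:\,i\in I_j}\lambda_jd_{ij}=0,\qquad\sum_{j:\,i\in I_j}\big(\Delta_{e^+_{ij}}\eta-\Delta_{e^-_{ij}}\eta\big)=0. \tag{9}$$

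The first identity is stationarity of $X^\circ$. The second sum telescopes around the cycle.

Define $\xi^\circ$ to be $\lambda_j$ at $H_j$ and $Q'_{ij}$, and $0$ at $Q_{ij}$. Put

$$\bar h=(\delta^2\xi^\circ,0),\qquad V=\frac\kappa2\delta^4\sum_j\chi_j\lambda_j^2.$$

*Step 2: a lower bound.* For small $\tau$ and $0\le\sigma\le\frac12$, the vector $(1-\frac\kappa2\tau^2-\sigma,\kappa\tau)$ has dual norm at most $1+O(\tau^4)$ by (2). So, for all $a,b$,

$$N(a,b)-a\ge\kappa\tau b-\big(\tfrac\kappa2\tau^2+\sigma\big)a-O(\tau^4)N(a,b).$$

Apply this on each link $e=e_{ij}^\pm$ with

$$\tau=\delta(\pm d_{ij}-\epsilon_e),\qquad\sigma=\frac{\kappa\delta^2g_j(X^\circ)_-}{2|I_j|}.$$

By (3), the total coefficient of $\Delta_e\eta$ on this link becomes $\pm\kappa\delta X_i^\circ$. These terms sum to zero by (9).

On a link $e\in E_v$ we have $\theta+\epsilon_e\ge\theta/2$. Since $N(a,b)\ge\max(|a|,|b|)$,

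$$N(\Delta_eh)-\big(1-\kappa\delta(\theta+\epsilon_e)\big)\Delta_e\eta\ge\tfrac12\kappa\delta\theta\,|\Delta_e\xi|.$$

Together these give

$$\Psi(h)\ge\tfrac12\kappa\delta\theta\sum_{e\in E_v}|\Delta_e\xi|+\kappa\delta^2F(\xi)-O_*(\theta)\delta^2|h|,$$

where $F$ is the linear form

$$F(\xi)=\sum_jr_j^2\xi_{H_j}+\frac12\sum_{i,j}\beta(Q_{ij})^2\xi_{Q_{ij}}-\frac12\sum_{i,j,\pm}\Big(d_{ij}^2+\frac{g_j(X^\circ)_-}{|I_j|}\Big)\Delta_{e^\pm_{ij}}\xi .$$

Suppose that $\Delta_e\xi=0$ on all of $E_v$. Then $\xi_{Q_{ij}}=0$ and $\xi_{Q'_{ij}}=\xi_{H_j}$, so by (8),

$$F(\xi)=-\sum_jg_j(X^\circ)_+\,\xi_{H_j}=-\sum_u\chi(u)\xi_u^\circ\xi_u .$$

For general $\xi$, it follows that

$$\Big|F(\xi)+\sum_u\chi(u)\xi_u^\circ\xi_u\Big|\le O_*(1)\sum_{e\in E_v}|\Delta_e\xi|.$$

The first term of the lower bound absorbs this discrepancy, because $O_*(\delta)\le\theta/2$. Insert the result into (7) and complete the square:

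$$\mathcal E(h)\ge-V+\tfrac\kappa2|h-\bar h|^2-O_*(\theta)\big(\delta^4+|h|^2\big). \tag{10}$$

*Step 3: an upper bound.* Take $\xi=\delta^2\xi^\circ$ and $\eta_{H_j}=0$. Choose the other heights so that

$$\Delta_{e_{ij}^\pm}\eta=\pm\delta^3\lambda_jd_{ij}.$$

This is consistent around each cycle by the first identity in (9). Translate each cycle vertically so that its lowest height is $0$. The resulting $h^\circ$ has heights $O_*(\delta^3)$ and norm $O_*(\delta^2)<\rho_K^{3/2}$.

Every link in $E_v$ is now a nonnegative multiple of $(0,1)$, so the second sum in $\Psi$ vanishes. Up to errors $O_*(\theta)\delta^4$, the other terms are as follows.

- The first sum is $\kappa\delta^4\sum_{i,j}\lambda_jd_{ij}^2$, by (2).
- The term with $L$ is $-2\kappa\delta^4\sum_{i,j}\lambda_jd_{ij}^2$, since (9) lets us replace $c_{ij}$ by $-d_{ij}$.
- The last term is $\kappa\delta^4\sum_j\lambda_jr_j^2$.

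Their total is $-\kappa\delta^4\sum_j\lambda_jg_j(X^\circ)=-2V$. The quadratic part of (7) is $V+O_*(\delta^6)$. Thus

$$\mathcal E(h^\circ)\le-V+O_*(\theta)\delta^4. \tag{11}$$

*Step 4: comparison.* The cluster part $h$ of $\hat y$ satisfies $\mathcal E(h)\le\mathcal E(h^\circ)$. Combine (10) and (11) with $|h|^2\le2|h-\bar h|^2+O_*(\delta^4)$. This gives

$$|h-\bar h|^2\le O_*(\theta)\delta^4\le B^{-10}\delta^4.$$

The estimate on $\xi_{H_1}$ follows. Also $|h|=O_*(\delta^2)<\rho_K^{3/2}$. ∎

### B.7 Proof of Lemma 9

All inequalities in (4) are strict at $\hat y$. By convexity, $\hat y$ minimizes the cost among all configurations with $z=z_0$.

The two unit-weight edges at $z$ are nearly vertical. Their absolute slopes relative to the vertical lie between $1$ and $4$ times $|\xi_{H_1}|$ and $s_{K+1,1}$, respectively. Let $\tau_1$ be the slope of the shorter edge and $\tau_2$ that of the longer edge. Lemmas 5, 7 and 8 give two cases.

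- For a no-instance, the shorter edge leads to $H_1$. Here $|\xi_{H_1}|\le B^{-5}\delta^2$ and $s_{K+1,1}\ge\frac12B^{-3}\delta^2$.
- For a yes-instance, the shorter edge leads to $R_{K+1,1}$. Here $s_{K+1,1}\le2B^{-2}\delta^2$ and $|\xi_{H_1}|\ge\frac12B^{-1}\delta^2$.

In both cases $\tau_2>0$ and $\tau_1\le\tau_2/4$.

Let $G$ be the gradient in $z$ of the three edges of nonzero length at $z$. By (2), its vertical component has absolute value $2-\frac\kappa2(\tau_2^2-\tau_1^2)+O(\tau_2^4)$. Its horizontal component has absolute value at most $\kappa(\tau_1+\tau_2)+O(\tau_2^3)$. Hence

$$
\begin{aligned}
N^*(G)&\le2-\tfrac\kappa2(\tau_2^2-\tau_1^2)+\tfrac\kappa4(\tau_1+\tau_2)^2+O(\tau_2^4)\\
&\le2-\tfrac{5\kappa}{64}\tau_2^2+O(\tau_2^4)<2.
\end{aligned}
$$

These three edges are differentiable at $\hat y$. So the cost without the term $2N(z-z_0)$ has a subgradient at $\hat y$ that equals $G$ in $z$ and vanishes in all other coordinates. For every configuration $y$, therefore,

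$$C(y)\ge C(\hat y)+\big(2-N^*(G)\big)N(y_z-z_0).$$

Thus $\hat y$ is a minimizer, and every minimizer has $y_z=z_0$.

On a segment between two minimizers, each edge length is an affine function. Since $N$ is a strictly convex norm, an edge that is nonzero at $\hat y$ stays parallel to itself. At $\hat y$, every facility other than $z$ is joined to two data points in linearly independent directions. So no facility can move, and the minimizer is unique. ∎

### B.8 Proof of Theorem 10

The construction has polynomial size, and Lemma 9 proves assertion 3.

The base points have period $4$, and the entries of the $T_k$ lie in $\{-8,\dots,8\}$. So there are boundedly many distinct data points, all in a bounded region, while $N(x_{\rm yes}-x_{\rm no})=\frac13$. This proves assertion 2.

The coordinates have a common denominator $O(\Lambda^{102})$, which is polynomial in the input size. Clear it and return to $\ell_p$ coordinates. The weights belong to a fixed finite set of rationals. Scale them to integers and replace each edge by parallel unit-weight edges. This proves assertion 1. ∎

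### B.9 Proof of Theorem 11

Theorem 10 reduces problem 1 to problem 3, which is a special case of problem 2. It remains to reduce problem 2 to SQCP.

Write $C_{p,1}(y)=\max_f\langle f,Ay-a\rangle$, where $A$ and $a$ are rational and $f=(f_e)$ ranges over $\|f_e\|_{2^k}\le1$. Each of these constraints is the projection of the compact convex quadratic system

$$f_{e,t}^2\le v_{e,t,1},\qquad v_{e,t,l}^2\le v_{e,t,l+1}\quad(1\le l<k),\qquad\sum_tv_{e,t,k}\le1.$$

Let $y_\mu$ minimize $C_{p,1}(y)+\frac{\mu^2}4|y|^2$. As $\mu\to0$, it converges to the minimizer of $C_{p,1}$ of least norm. Since $p$ is a fixed rational, Lemma 4 gives a succinct $\mu$ for which the error is at most $\varepsilon/3$.

By the minimax theorem, $y_\mu=-2A^\top f/\mu^2$ for every feasible $f$ that minimizes

$$\langle f,a\rangle+|A^\top f/\mu|^2 .$$

Add $\mu'^2(|f|^2+|v|^2)$ to this objective. The result is a program as in Definition 2. As $\mu'\to0$, every limit point of its minimizer is optimal for the unperturbed objective. By Lemma 4, there is a succinct $\mu'$ for which $-2A^\top f/\mu^2$ is within $\varepsilon/3$ of $y_\mu$.

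Each coordinate of this vector is a linear function of the minimizer and lies within $\varepsilon$ of the bounding box of the data. Binary search with polynomially many SQCP queries finds the vector to within $\varepsilon/3$. ∎

### B.10 Proof of Corollary 12

By Theorem 10, it suffices to reduce each problem to SQCP. PosSLP is the case of a constant $\ell$.

*Feasibility.* Let $f_1,\dots,f_{J_0}$ have the form in Definition 2. This covers succinct linear inequalities. It also covers rational convex quadratics: use an $LDL^\top$ factorization, and write each nonnegative pivot $a/b=ab/b^2$ as a sum of squares using the binary expansion of $ab$.

By Lemma 4, choose a succinct $R$ such that a feasible system has a solution with $|X|\le R$. Then choose a succinct $\mu>0$ such that an infeasible system has $\max_jf_j\ge2\mu$ on this ball. Minimize $t^2+(\mu/R)^2|X|^2$ subject to $f_j(X)\le t$ and $|X|^2\le R^2$. The optimal $t$ is at most $\mu$ in the feasible case and at least $2\mu$ otherwise.

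*Games.* Mean-payoff games reduce in polynomial time to the integer solvability of systems of inequalities $a_i\le\max(a_j,a_l)+w$, with integers $w$ in binary (Atserias and Maneva 2011). For a system with $s$ variables, consider the succinct linear system

$$X_i\ge1,\qquad X_i\le4^{sw}(X_j+X_l).$$

An integer solution, shifted to be nonnegative, gives the solution $X_i=4^{sa_i}$.

Conversely, given $X$, the numbers $a_i=\log_{4^s}X_i$ satisfy $a_i\le\max(a_j,a_l)+w+\frac1{2s}$. Choose a common shift so that no $a_i$ has fractional part below $\frac1{2s}$. Such a shift exists because the bad shifts in $[0,1)$ have measure at most $\frac12$. Then $\lfloor a_i\rfloor\le\max(a_j,a_l)+w$, so the integers $\lfloor a_i\rfloor$ solve the system. ∎

### B.11 Proof of Corollary 13

Fix one SQCP instance, and let $K_0\to\infty$ within one residue class modulo $4$. Then $W$, $\Lambda$ and the data points are fixed, $n=\Theta(K)$, and $\rho_K=2^{-2^{\Omega(n)}}$.

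Starting from $\hat y$, move only $z$, from $z_0$ to the other of $x_{\rm yes},x_{\rm no}$. The total length of its two weight-$2$ edges is unchanged. Its other two edges have the same total vertical extent as before, and their horizontal extents are at most $\rho_K$. By (2), the cost changes by $O(\rho_K^2)$.

The gradients of these two edges change by $O(\rho_K)$, and their sum at $z$ is $O(\rho_K)$. The sum of the weight-$2$ edges has subgradient $0$ at the new position. For all remaining edges, keep the subgradients that certify optimality of $\hat y$. This gives a subgradient of norm $O(\rho_K)$. ∎
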